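# The Exact Price of Tuning the Distribution Dependent Prior in the PAC-Bayes Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much a localised PAC-Bayes bound must pay when the inverse temperature $\gamma$ of its Boltzmann prior is chosen on the training data. Oneto, Ridella and Anguita allow a choice among $m$ values at a price $\ln m$. We prove a bound that holds for all $\gamma\ge0$ and all posteriors at once. Up to lower order terms, its price is half the logarithm of the divergence of the posterior from the reference measure, and the factor one half cannot be reduced. As a consequence, over a wide range of $\Gamma$ and $\delta$, the worst-case generalisation gap of a Gibbs Classifier tuned over $\gamma\le\Gamma$ on $n$ samples, at confidence $1-\delta$, is asymptotically equal to $\tanh(\Gamma/4n)+\sqrt{\ln(\sqrt\Gamma/\delta)/2n}$.

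## 1 Introduction

Many learning algorithms return a weighting of a set of classifiers instead of a single one. The PAC-Bayes framework [1, 2, 3] assesses such a weighting through the Gibbs Classifier (GC), which predicts with a classifier drawn from it. The risk of the GC is bounded in terms of its empirical risk and of the Kullback-Leibler Divergence (KLD) between the weighting, called the posterior, and a prior.

The KLD is often the largest term of the bound. Catoni [4] reduced it by means of a Boltzmann prior built on the true risk, and Lever et al. [5] derived from this prior a bound in which the KLD is replaced by a function of the inverse temperature $\gamma$. Oneto, Ridella and Anguita [6] sharpened that bound and, through a union bound, allowed $\gamma$ to be selected from a finite grid. Weighted union bounds over grids are also used in [4]. Later results for Boltzmann priors and posteriors [7, 8, 9] require $\gamma$ to be fixed in advance. The low temperature bounds of [10, 11] are not localised, and pay for the whole divergence from the reference measure. None of these works determines the true cost of a free choice of $\gamma$.

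We recall the known bounds in Section 2. In Section 3 we show that a whole interval of values of $\gamma$ costs no more than a small grid. In Section 4 we prove the main result, a fully empirical bound that holds for every $\gamma$ and every posterior. In Section 5 we show, on an artificial problem, that its price is optimal.

## 2 State-of-the-art Results

Let $\mathcal D_n=(Z_1,\dots,Z_n)$ be an i.i.d. sample from an unknown distribution $\mu$. Let $\mathcal F$ be a set of classifiers with a reference probability measure $\pi$, and let $\ell(f,Z)\in[0,1]$ be a jointly measurable loss. We write $L(f)=\mathbb E_Z\ell(f,Z)$ and $\widehat L(f)=\frac1n\sum_i\ell(f,Z_i)$. Their averages over $f\sim Q$ are the risks $L(G_Q)$ and $\widehat L(G_Q)$ of the GC. The Boltzmann prior and posterior are
$$\frac{dP^\gamma}{d\pi}\propto e^{-\gamma L},\qquad \frac{dQ^\gamma}{d\pi}=\frac{e^{-\gamma\widehat L}}{C_\gamma},\qquad C_\gamma=\int e^{-\gamma\widehat L}\,d\pi,$$
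and we abbreviate $L_\gamma=L(G_{Q^\gamma})$ and $\widehat L_\gamma=\widehat L(G_{Q^\gamma})$.

We denote the KLD by $\mathtt{KL}$ and its Bernoulli version by $\mathtt{kl}$. Let $\mathtt{kl}_+[q\|p]$ equal $\mathtt{kl}[q\|p]$ if $q<p$ and $0$ otherwise. This function is jointly convex and nondecreasing in $p$. We will use Pinsker's inequality $\mathtt{kl}[q\|p]\ge2(p-q)^2$ and the change of measure inequality $\mathbb E_Q\ln F\le\mathtt{KL}[Q\|P]+\ln\mathbb E_PF$. Throughout, $\delta\in(0,1)$.

**Theorem 1** ([2, 3]). *Let $\xi_n=\sum_{k=0}^n\binom nk(\frac kn)^k(1-\frac kn)^{n-k}\in[\sqrt n,2\sqrt n]$, and let $P$ not depend on $\mathcal D_n$. With probability at least $1-\delta$, every $Q$ satisfies $n\,\mathtt{kl}[\widehat L(G_Q)\|L(G_Q)]\le\mathtt{KL}[Q\|P]+\ln(\xi_n/\delta)$.*

The sharpest tuned bound of [6] (Theorem 5, result 3) is the following.

**Theorem 2** ([6]). *Let $\mathcal G$ be a fixed set of $m$ values of $\gamma$. With probability at least $1-\delta$, every $\gamma\in\mathcal G$ satisfies*
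$$n\,\mathtt{kl}[\widehat L_\gamma\|L_\gamma]\le\gamma|L_\gamma-\widehat L_\gamma|+\gamma\sqrt{\frac{\ln(2m/\delta)}{2n}}+\ln\frac{2m\xi_n}{\delta}.$$

For a single $\gamma$, Dziugaite and Roy [7] and Rivasplata et al. [8] bound the risk of an arbitrary posterior in terms of $\mathtt{KL}[Q\|Q^\gamma]$. For $Q=Q^\gamma$, Maurer improved the gap bound of [8].

**Theorem 3** ([9]). *For a fixed $\gamma$, with probability at least $1-\delta$, $L_\gamma-\widehat L_\gamma\le\gamma/n+\sqrt{\ln(1/\delta)/2n}$.*

## 3 Sharpening the Union Bound

A union bound ignores the overlap between priors with close values of $\gamma$. We replace it with the integral of their upper envelope. This is Shtarkov's integral [12], which is related to the Fisher information in [13] and to PAC-Bayes bounds in [14]. We first estimate it (Lemma 1) and then extend Theorem 2 (Theorem 4). Primes denote derivatives in $u$.

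**Lemma 1.** *Let $\nu$ be a measure on $\Omega$ with $0<\nu(\Omega)\le1$. Let $h_u(\omega)$ be twice continuously differentiable in $u\in[U_0,U]$, with $h,h',h''$ uniformly bounded. Put $\psi(u)=\ln\int e^{h_u}d\nu$ and $w_u=e^{h_u-\psi(u)}$, and let $\sigma_u^2$ be the variance of $h'_u$ under $w_u\,d\nu$.*

*(a) We have $\int\sup_uw_u\,d\nu\le1+\frac12\int_{U_0}^U\sigma_u\,du$.*

*(b) Suppose that $U_0>0$, that $\ln(U/U_0)\le\tau$, and that for all $\omega$ and $u$*
$$-\kappa\le u^2h''_u\le0,\qquad 0\le h_{U_0}-U_0h'_{U_0}\le K.\tag{1}$$
*Then, for every $H\ge0$,*
$$\int\min\Big\{\sup_uw_u,\ e^H\Big\}d\nu\le1+\tfrac12\sqrt{\tau(H+K+2\kappa\tau)}.$$

*Proof.* Let $\mathbb E_u$ be the expectation under $w_u\,d\nu$. Then $\psi'=\mathbb E_uh'_u$ and $\psi''=\sigma_u^2+\mathbb E_uh''_u$. Part (a) follows from $\sup_uw_u\le w_{U_0}+\int(w'_u)_+du$ and from
$$\int(w'_u)_+d\nu=\tfrac12\mathbb E_u|h'_u-\psi'(u)|\le\tfrac12\sigma_u.$$

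For (b), let $b(u)=u\psi'(u)-\psi(u)$. Let $u_*$ be the first point at which $b\ge H+\kappa\tau$, or $U$ if there is none. We claim that
$$\min\Big\{\sup_uw_u(\omega),\ e^H\Big\}\le\sup_{u\le u_*}w_u(\omega).$$
This is clear if $w_u(\omega)$ is nonincreasing on $[u_*,U]$. Otherwise $h'_u>\psi'(u)$ at some $u>u_*$. Since $h$ is concave and $\psi''\ge-\kappa/u^2$, we get $u_*h'_{u_*}\ge u_*\psi'(u)\ge u_*\psi'(u_*)-\kappa\tau$. Moreover $h_u-uh'_u$ is nondecreasing, so $h_{u_*}\ge u_*h'_{u_*}$. Hence $\ln w_{u_*}\ge b(u_*)-\kappa\tau\ge H$, which proves the claim.

If $u_*=U_0$ we are done. Otherwise $b(u_*)\le H+\kappa\tau$, while
$$b(U_0)\ge\int w_{U_0}\ln w_{U_0}\,d\nu-K\ge1-\nu(\Omega)-K\ge-K.$$
Since $b'=u\psi''\ge u\sigma_u^2-\kappa/u$, we obtain $\int_{U_0}^{u_*}u\sigma_u^2\,du\le H+K+2\kappa\tau$. Part (a) on $[U_0,u_*]$ and the Cauchy-Schwarz inequality conclude the proof. □

**Theorem 4.** *Theorem 2 holds for any fixed set $\mathcal G\subseteq[\gamma_{\min},\gamma_{\max}]$, finite or not, with $m$ replaced by*
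$$\bar m=\min\Big\{|\mathcal G|,\ 1+\tfrac12\sqrt{\gamma_{\max}-\gamma_{\min}}\Big\}.$$

*Proof.* Apply Lemma 1(a) with $\nu=\pi$ and $h_\gamma=-\gamma L$. Here $\sigma_\gamma^2=\psi''$ and $\psi'\in[-1,0]$, so $\int\sigma_\gamma^2d\gamma\le1$. Hence $\sup_{\gamma\in\mathcal G}dP^\gamma/d\pi$ has integral at most $\bar m$. Normalising it gives a prior $P^*$, independent of $\mathcal D_n$, with $\mathtt{KL}[Q\|P^*]\le\mathtt{KL}[Q\|P^\gamma]+\ln\bar m$ for all $Q$ and all $\gamma\in\mathcal G$.

Fix $s>0$. By Hoeffding's lemma [15] and Markov's inequality, $\mathbb E_{P^*}e^{s(\widehat L-L)}\le2e^{s^2/8n}/\delta$ with probability at least $1-\delta/2$. Taking $s=\sqrt{8n\ln(2\bar m/\delta)}$ and changing measure to $P^\gamma$ gives
$$\widehat L(G_{P^\gamma})-L(G_{P^\gamma})\le\sqrt{\ln(2\bar m/\delta)/2n}\qquad\forall\gamma\in\mathcal G.$$
As in [5, 6], Jensen's inequality gives
$$\mathtt{KL}[Q^\gamma\|P^\gamma]=\gamma(L_\gamma-\widehat L_\gamma)-\ln\mathbb E_{P^\gamma}e^{\gamma(L-\widehat L)}\le\gamma(L_\gamma-\widehat L_\gamma)+\gamma\big[\widehat L(G_{P^\gamma})-L(G_{P^\gamma})\big].$$
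It remains to apply Theorem 1 with $P^*$ and $\delta/2$. □

Note that the whole interval $[10^{-2},10^3]$ used in [6] has $\bar m<17$.

## 4 Tuning the Prior over All Temperatures

Theorem 4 still needs a range fixed in advance, pays $\ln\xi_n$, and covers only the posteriors $Q^\gamma$. In this section we remove these limitations. For $\lambda\ge0$ let
$$\zeta_\lambda(p)=1-p+pe^{-\lambda},\qquad\phi_\lambda(p)=pe^{-\lambda}/\zeta_\lambda(p).$$
The map $\phi_\lambda$ lowers the log-odds of $p$ by $\lambda$, and it is increasing and convex. The maximum of $p-\phi_\lambda(p)$ is $\tanh(\lambda/4)$, attained at $p=1/(1+e^{-\lambda/2})$. For $0<p<1$ and $\phi=\phi_\lambda(p)$, direct computation gives
$$p-\phi=p(1-e^{-\lambda})(1-\phi)=\phi(1-p)(e^\lambda-1),\tag{2}$$
$$\mathtt{kl}[q\|p]-\mathtt{kl}[q\|\phi]=-\lambda q-\ln\zeta_\lambda(p)=\lambda(\phi-q)+\mathtt{kl}[\phi\|p].\tag{3}$$
Consequently
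$$\mathtt{kl}_+[q\|\phi]\le\mathtt{kl}_+[q\|p]\le\mathtt{kl}_+[q\|\phi]+\lambda(p-q)_+.\tag{4}$$
For $q\le\phi$ the upper bound follows from (3) and $-\ln\zeta_\lambda(p)\le\lambda p$. For $\phi<q<p$ it holds because $\mathtt{kl}[q\|p]+\mathtt{kl}[p\|q]$ equals $p-q$ times the difference of the log-odds. The remaining cases, including $p\in\{0,1\}$, are trivial.

We will apply Lemma 1 conditionally on a random part of the sample. Priors built on a part of the sample are used in [16], and on a random part in [17]. Here the subsample appears only in the proof, and the next lemma allows us to average it out. For $\theta,u\ge0$ and $p\in[0,1]$ define
$$y_0(u)=\theta p(1-e^{-u}),\qquad y_1(u)=\theta(1-p)(e^u-1),$$
and, when $y_1(u)<1$,
$$a_u(x)=(1+y_0(u))^{1-x}(1-y_1(u))^xe^{-ux}.$$

**Lemma 2.** *Let $p=L(f)$, $y_1(u)<1$ and $\rho=1/(1+\theta)$. Then, for all $x\in[0,1]$,*
$$\rho\,a_u(x)+(1-\rho)\,\mathbb E_Z\,a_u(\ell(f,Z))\le e^{-ux}.$$

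*Proof.* By convexity, $\mathbb E_Za_u(\ell(f,Z))\le(1-p)a_u(0)+pa_u(1)=\zeta_u(p)$. The function $x\mapsto e^{ux}[\rho a_u(x)+(1-\rho)\zeta_u(p)]$ is convex, and substitution shows that it equals $1$ at $x=0$ and at $x=1$. □

**Theorem 5.** *With probability at least $1-\delta$, for all $\gamma\ge0$ and all $Q$ with $\mathtt{KL}[Q\|\pi]<\infty$,*
$$n\,\mathtt{kl}_+\big[\widehat L(G_Q)\,\big\|\,\phi_{\gamma/n}(L(G_Q))\big]\le\bar B\doteq B+8\ln\Big[\Big(1+\frac\gamma n\Big)(B+\ln n+4)\Big]+25,$$
*where*
$$B=\mathtt{KL}[Q\|Q^\gamma]+\frac12\ln\big(1+\mathtt{KL}[Q\|\pi]\big)+\ln\frac1\delta.$$

*Proof.* Given $f$, $\mathcal D_n$ and $\gamma$, write $\lambda=\gamma/n$, $p=L(f)$, $q=\widehat L(f)$, $\phi=\phi_\lambda(p)$, and
$$g=\frac{e^{-\gamma q}}{C_\gamma},\qquad D=n\,\mathtt{kl}_+[q\|\phi],\qquad V=n\,\mathtt{kl}_+[q\|p],$$
$$H_0=1+V+\ln(1+g),\qquad T=(1+\lambda)(D+\ln n+4).$$
By (4), $D\le V\le D+\gamma$. Since $C_\gamma\ge e^{-\gamma}$, we have $g\le e^{\gamma(1-q)}$.

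We will construct a function $\mathcal E(f,\mathcal D_n)\ge0$, which does not depend on $\gamma$, such that $\mathbb E\int\mathcal E\,d\pi\le1$ and, whenever $V<\infty$,
$$g\,e^D\le e^{10.5}\,T^6\sqrt{(1+\lambda)H_0}\;\mathcal E\qquad\forall\gamma\ge0.\tag{5}$$

*Step 1: construction of $\mathcal E$.* Let $v(u)=\ln(e^u-1)$. An index $\iota=(k,\theta,j,H)$ consists of

- a power of two $k\ge4$;
- a value $\theta\in\{0\}\cup\{e^{i/k}:i\in\mathbb Z,\ |i|<k^2\}$;
- an integer $j$ with $|j|<k^2$, which defines $[U_0,U]$ through $v(U_0)=(j-1)/k$ and $v(U)=j/k$;
- a value $H\in\{e,e^2,\dots,e^k\}$.

There are at most $4k^5$ indices for each $k$. Since $v(u)-\ln u$ is increasing, $\ln(U/U_0)\le1/k$. For a given index put
$$W_u=n\big[(1-q)\ln(1+y_0(u))+q\ln(1-y_1(u))\big],\qquad h_u=W_u-nuq,$$
so that $e^{h_u}=\prod_ia_u(\ell(f,Z_i))$. Call $(f,\mathcal D_n)$ *admissible* if $y_1(U)\le e^{-1/k}$ and (1) holds on $[U_0,U]$ with
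$$K=2H,\qquad\kappa=3k(1+U)^2H.$$
On admissible pairs, $h$, $h'$ and $h''$ are uniformly bounded.

Let $I\subseteq\{1,\dots,n\}$ contain each element independently with probability $\rho=1/(1+\theta)$. Given $I$ and $(Z_i)_{i\in I}$, let $\nu$ be the law $\pi\otimes\mu^{n-|I|}$ of $(f,(Z_i)_{i\notin I})$, restricted to the admissible pairs. Put $N^I_u=\int e^{h_u}d\nu$. Define
$$\mathcal E_\iota=\frac1\Lambda\,\mathbb E_I\min\Big\{\sup_{u\in[U_0,U]}\frac{e^{h_u}}{N_u^I},\ e^H\Big\},\qquad\Lambda=1+\frac32(1+U)\sqrt{\frac Hk},$$
on admissible pairs, and $\mathcal E_\iota=0$ elsewhere. If $\nu=0$ we read the ratio as $+\infty$, which does not affect its integral against $\nu$. Lemma 1(b) with $\tau=1/k$, applied conditionally on $I$ and $(Z_i)_{i\in I}$, gives $\mathbb E\int\mathcal E_\iota\,d\pi\le1$.

Dropping every admissibility condition except the first and using Lemma 2, we also have, for every sample and every $u\in[U_0,U]$,
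$$\mathbb E_IN^I_u\le\int_{\{f:\,y_1(U)\le e^{-1/k}\}}\prod_{i=1}^n\big[\rho\,a_u(\ell(f,Z_i))+(1-\rho)\mathbb E_Za_u(\ell(f,Z))\big]d\pi\le C_{nu}.\tag{6}$$

Finally, set
$$\mathcal E=\frac{e^V}{(2+V)^2}+\sum_\iota\frac{\mathcal E_\iota}{4k^6},$$
with $\mathcal E=\infty$ if $V=\infty$. For each $f$ we have $\mathbb P\{V\ge x\}\le e^{-x}$ [15, Theorem 1], and $e^x/(2+x)^2$ is increasing on $[0,\infty)$. So the first term has mean at most $\int_0^\infty(2+x)^{-2}dx=\frac12$. The sum contributes at most $\frac14+\frac18+\dots=\frac12$. Hence $\mathbb E\int\mathcal E\,d\pi\le1$.

*Step 2: choice of the index.* Fix $f$, $\mathcal D_n$ and $\gamma$ with $V<\infty$. If $\gamma(1-q)\le1$, then $g\le e$ and $e^D\le(2+D)^2\mathcal E$, so (5) holds. Assume from now on that $\gamma(1-q)>1$. In particular $\gamma>1$ and $q<1$, and so $p<1$.

Let $k$ be the power of two in $[T,2T)$, and let $j=\lceil kv(\lambda)\rceil$. Since $-\ln n\le v(\lambda)\le\lambda$, we have $|j|<k^2$. Also
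$$U_0\le\lambda\le U\le e^{1/k}\lambda\le1.3\lambda.$$
Let $H=e^{\lceil\ln H_0\rceil}$. This value is allowed, because $1<H_0\le2+D+2\gamma\le(2+D)\,n(1+\lambda)\le e^k$. We will choose $\theta$ so that
$$(f,\mathcal D_n)\text{ is admissible}\qquad\text{and}\qquad D-3\le W_\lambda\le D.\tag{7}$$

If $D\le1$, take $\theta=0$. Then $W_u=0$ and $h_u=-nuq$, so (7) holds.

If $D>1$, let $\Delta=\phi-q>0$ and $\theta_*=\Delta/(p-\phi)$. By (2),
$$\frac1n<\frac Dn\le\frac{\Delta^2}{\phi(1-\phi)}\le\frac\Delta{1-\phi}\le\theta_*\le\frac{1+1/\lambda}{1-\phi}.$$
From $q\ln(q/\phi)\ge q-1$ we get $D\ge n(1-q)\big[\ln\frac{1-q}{1-\phi}-1\big]$. Since $1-q>1/\gamma$, it follows that $\ln\frac1{1-\phi}\le1+\lambda D+\ln\gamma$. Therefore
$$|\ln\theta_*|\le1+\lambda D+\ln n+\lambda\le k-3.$$
So there is an allowed value $\theta=s\theta_*$ with $e^{-3/k}<s\le e^{-2/k}$. Put $r=\phi-s\Delta\in(q,\phi)$. By (2),
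$$y_0(\lambda)=\frac{s\Delta}{1-\phi},\qquad y_1(\lambda)=\frac{s\Delta}\phi,\qquad W_\lambda=D-n\,\mathtt{kl}[q\|r].$$
By convexity, $n\,\mathtt{kl}[q\|r]\le(1-s)D\le3D/k\le3$. This proves the second part of (7).

*Step 3: admissibility when $D>1$.* Both $y_0$ and $y_1$ are increasing, and they are proportional to $e^{v(u)-u}$ and $e^{v(u)}$ respectively. So they grow by a factor of at most $e^{1/k}$ between $\lambda$ and $U$. For $0<u\le U$ we thus have
$$y_0\le\frac\Delta{1-\phi},\qquad y_1\le e^{-1/k}\frac\Delta\phi\le e^{-1/k}.$$
In terms of $\bar y_0=y_0/(1+y_0)$ and $\bar y_1=y_1/(1-y_1)$, this gives
$$(1-q)\bar y_0\le\Delta,\qquad q\bar y_1\le\Delta,\qquad\bar y_1\le k\Delta/\phi.\tag{8}$$
Let $x_0=\bar y_0/(e^u-1)$ and $x_1=\bar y_1/(1-e^{-u})$. Differentiation gives
$$W'_u=n[(1-q)x_0-qx_1],\qquad-h''_u=n\big[(1-q)(x_0^2+x_0)+q(x_1^2+x_1)\big]\ge0.$$
Moreover, since $1-u\le u/(e^u-1)\le1$,
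$$(1-u)\bar y_0\le ux_0\le\bar y_0,\qquad ux_1\le(1+u)\bar y_1.\tag{9}$$
We also have $\gamma\Delta\le V-D$ by (3), and
$$D=n\int_q^\phi\frac{x-q}{x(1-x)}\,dx\ge\frac{n\Delta^2}{2\phi(1-q)}.$$
Together with (8) and (9), these inequalities yield
$$\begin{aligned}-u^2h''_u&\le\frac{n\Delta^2}{1-q}+k(1+U)^2\frac{n\Delta^2}\phi+nU(2+U)\Delta\\&\le2\big[1+k(1+U)^2\big]D+1.3(2+U)(V-D)\\&\le3k(1+U)^2V\le\kappa.\end{aligned}$$
This is the first condition in (1).

For the second, $h$ is concave on $[0,U]$ with $h_0=0$, so
$$0\le h_{U_0}-U_0h'_{U_0}\le h_\lambda-\lambda h'_\lambda=W_\lambda-\lambda W'_\lambda.$$
At $u=\lambda$ we have $\bar y_0=s\Delta/(1-r)$ and $\bar y_1=s\Delta/r$, so $q\bar y_1\le(1-q)\bar y_0$. By (8) and (9),
$$-\lambda W'_\lambda\le n\big[(1+\lambda)q\bar y_1-(1-\lambda)(1-q)\bar y_0\big]\le2\gamma\Delta.$$
Hence $W_\lambda-\lambda W'_\lambda\le D+2\gamma\Delta\le2V\le K$, and (7) is proved.

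*Step 4: proof of (5).* By (7), $e^{h_\lambda}/C_\gamma=ge^{W_\lambda}\le e^H$. We use $\min\{x,y\}\ge(1/x+1/y)^{-1}$, then Jensen's inequality, and then (6):
$$\Lambda\mathcal E_\iota\ge\mathbb E_I\frac1{e^{-h_\lambda}N^I_\lambda+e^{-H}}\ge\frac1{e^{-h_\lambda}C_\gamma+e^{-H}}\ge\frac12\,ge^{D-3}.$$
Since $k\ge4(1+\lambda)$, $U\le1.3\lambda$ and $H\le eH_0$, we have $\Lambda\le2\sqrt{e(1+\lambda)H_0}$. Also $\mathcal E_\iota\le4(2T)^6\mathcal E$. As $2^{10}e^{3.5}<e^{10.5}$, inequality (5) follows.

*Step 5: averaging over the posterior.* By Markov's inequality, $\int\mathcal E\,d\pi\le1/\delta$ with probability at least $1-\delta$. We work on this event, which involves neither $\gamma$ nor $Q$. On it $V<\infty$ for $\pi$-almost every $f$. With $J=\mathtt{KL}[Q\|\pi]$ we have
$$\mathbb E_Q\ln\mathcal E\le J+\ln\tfrac1\delta,\qquad\mathbb E_Q\ln(1+g)\le J+\ln2,\qquad\mathbb E_Q\ln g=J-\mathtt{KL}[Q\|Q^\gamma].$$
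Since $\ln\mathcal E\ge V-2\ln(2+V)\ge V/2-2$, we get $\mathbb E_QV\le2J+2\ln\frac1\delta+4$. Hence $\bar D=\mathbb E_QD$ is finite and $\mathbb E_QH_0\le6(1+J)(1+\ln\frac1\delta)$.

Put $A=B+\ln n+4\ge4$ and $y=\bar D+\ln n+4$. Taking logarithms in (5), averaging over $Q$ and using the concavity of the logarithm, we obtain
$$\bar D\le B+11.4+6.5\ln(1+\lambda)+\tfrac12\ln A+6\ln y.\tag{10}$$
Since $6\ln y\le y/2+9$, this implies
$$y\le3A+40+13\ln(1+\lambda)\le13A(1+\lambda)^{1/4}.$$
Substituting in (10) gives $\bar D\le B+26.8+6.5\ln A+8\ln(1+\lambda)\le\bar B$. Finally, $(q,p)\mapsto\mathtt{kl}_+[q\|\phi_\lambda(p)]$ is convex, so the left-hand side of the statement is at most $\bar D$. □

Note that $\bar B$ does not depend on $\mu$, so the resulting bound on $L(G_Q)$ can be minimised over both $\gamma$ and $Q$. For $Q=Q^\gamma$ the first term of $B$ vanishes, and the price of tuning is
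$$\tfrac12\ln(1+\mathtt{KL}[Q^\gamma\|\pi])\le\tfrac12\ln(1+\gamma).$$
By (4) and Pinsker's inequality, with probability at least $1-\delta$ every $\gamma\ge0$ satisfies
$$n\,\mathtt{kl}_+[\widehat L_\gamma\|L_\gamma]\le\gamma(L_\gamma-\widehat L_\gamma)_++\bar B,\qquad L_\gamma-\widehat L_\gamma\le\tanh\frac\gamma{4n}+\sqrt{\frac{\bar B}{2n}}.\tag{11}$$
For fixed $\delta$, and uniformly in $\gamma$,
$$\bar B\le\tfrac14\ln n+\frac\gamma{2\sqrt n}+\frac{16\gamma}n+O(\ln\ln n).$$
The last two terms of Theorem 2 sum to more than $\frac12\ln n+0.58\,\gamma/\sqrt n$. So for large $n$ our upper bound on the risk, tuned over all $\gamma$, is at least as tight as that of Theorem 2 with $m=1$, that is, with no tuning at all. Moreover, the leading term of the gap bound in (11) is at most a quarter of that of Theorem 3.

## 5 Discussion

We now test the tightness of Theorem 5 on an artificial problem. The set $\mathcal F$ is finite, the input $X\in\{-1,1\}^{\mathcal F}$ has independent coordinates, and the label is always $1$. We set $f(X)=X_f$ and use the $0$-$1$ loss. The risks $L(f)$ can then be chosen freely, and the error counts $S_f=n\widehat L(f)$ are independent binomial variables, as in a random energy model [18].

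We consider sequences $\Gamma=\Gamma_n$ and $\delta=\delta_n\le\frac12$ such that, as $n\to\infty$,
$$\frac{\ln\Gamma}{\ln\ln n}\to\infty,\qquad\ln\frac\Gamma\delta=O(\ln n),\tag{12}$$
and we put $c=\ln(\sqrt\Gamma/\delta)$.

**Theorem 6.** *Assume (12) and $\Gamma\le\sqrt n\ln n$. For every $\varepsilon\in(0,1)$ and all large $n$, there is a problem of the above form in which, with probability greater than $\delta$, some $\gamma\le\Gamma$ satisfies*
$$\phi_{\gamma/n}(L_\gamma)-\widehat L_\gamma\ge(1-\varepsilon)\sqrt{\frac c{2n}}\qquad\text{and}\qquad L_\gamma-\phi_{\gamma/n}(L_\gamma)\ge(1-\varepsilon)\frac\Gamma{4n}.$$

*Proof.* We build about $\sqrt\Gamma$ groups of classifiers, each of which dominates the posterior at its own value of $\gamma$. Let
$$R=\ln n,\quad N=\lfloor\sqrt\Gamma/R^3\rfloor,\quad\alpha=\frac1{NR},\quad\beta=\frac\Gamma{NR},\quad t=\Big(1-\frac\varepsilon2\Big)\sqrt{\frac c{2n}}.$$
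By (12), $\Gamma$ grows faster than every power of $R$. With $\gamma_0=\Gamma-N\beta$, define for $j=1,\dots,N$
$$p_j=\tfrac12-j\alpha,\quad\gamma_j=\gamma_0+j\beta,\quad\lambda_j=\gamma_j/n,$$
$$\phi_j=\phi_{\lambda_j}(p_j),\quad\zeta_j=\zeta_{\lambda_j}(p_j),\quad s_j=n(\phi_j-t).$$
Uniformly in $j$, we have $p_j,\phi_j\to\frac12$ and $\gamma_j/\Gamma\to1$. Group $j$ consists of
$$M_j=\big\lceil R^{-3}e^{-\lambda_js_j}\zeta_j^{-n}\big\rceil$$
classifiers of risk $p_j$. They share equally a reference mass $\pi_j\propto\exp[-\alpha(\gamma_0j+\beta j^2/2)]$.

Since $\zeta_j^n\ge e^{-\gamma_jp_j}$, we have $\ln M_j\le1+\Gamma(\Gamma/4n+t)=O(R^2)$. Let $\mathcal A$ be the event that $|\widehat L(f)-L(f)|\le R^2/\sqrt n$ for every $f$. By Hoeffding's inequality, $\mathcal A$ fails with probability at most $2Ne^{O(R^2)-2R^4}=o(\delta)$.

The choice of the masses gives
$$\frac{\pi_ie^{-\gamma_jp_i}}{\pi_je^{-\gamma_jp_j}}=e^{-\alpha\beta(i-j)^2/2},\qquad\alpha\beta\ge R^4.$$
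So on $\mathcal A$ the mass of $Q^{\gamma_j}$ outside group $j$ is at most $Ne^{-R^4/2+2R^3}\le1/n$.

Let $\mathcal B_j$ be the event that some $f$ in group $j$ satisfies
$$S_f\le s_j\qquad\text{and}\qquad\sum_{f'\ne f}e^{-\lambda_jS_{f'}}\le2R^{-3}e^{-\lambda_js_j},$$
where the sum runs over group $j$. At most one $f$ can do so, because $2R^{-3}<1$. For a given $f$ the two conditions are independent. The sum has mean $(M_j-1)\zeta_j^n$, so by Markov's inequality the second condition has probability at least $\frac12$. Thus $\mathbb P\{\mathcal B_j\}\ge\frac12M_j\,\mathbb P\{S_f\le s_j\}$.

The interval $[s_j-\sqrt n/R,\ s_j]$ contains at least $\sqrt n/(2R)$ integers $i$. For each of them and for large $n$,
$$\lambda_ji\ge\lambda_js_j-1,\qquad n\,\mathtt{kl}[i/n\|\phi_j]=(2+o(1))nt^2\le(1-\varepsilon/2)c.$$
The estimate $\binom ni x^i(1-x)^{n-i}\ge e^{-n\,\mathtt{kl}[i/n\|x]}/\sqrt{2n}$, valid for $0<i<n$ [19, Lemma 17.5.1], gives
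$$\mathbb P\{S_f=i\}=\zeta_j^ne^{\lambda_ji}\binom ni\phi_j^i(1-\phi_j)^{n-i}\ge\zeta_j^ne^{\lambda_js_j-1}\frac{e^{-(1-\varepsilon/2)c}}{\sqrt{2n}}.$$
Therefore $\mathbb P\{\mathcal B_j\}\ge e^{-(1-\varepsilon/2)c}/(16R^4)$, and for large $n$
$$\sum_j\mathbb P\{\mathcal B_j\}\ge\frac{\delta\,\Gamma^{\varepsilon/4}}{32R^7}\ge4\delta.$$
The events $\mathcal B_j$ are independent, so one of them occurs with probability at least $1-e^{-4\delta}\ge1.7\delta$. Hence, with probability greater than $\delta$, both $\mathcal A$ and some $\mathcal B_j$ occur.

In that case take $\gamma=\gamma_j$. The other classifiers of group $j$ have posterior mass at most $2R^{-3}$, and their empirical risks are within $2R^2/\sqrt n$ of that of $f$. So
$$\widehat L_\gamma\le\phi_j-t+\frac4{R\sqrt n}+\frac1n,\qquad|L_\gamma-p_j|\le\frac1n.$$
Since $\phi_\lambda$ is $e^\lambda$-Lipschitz, the first claim follows. The second follows from (2), because $L_\gamma\to\frac12$ and $\lambda_j=(1+o(1))\Gamma/n\to0$. □

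By Pinsker's inequality, the $\gamma$ of Theorem 6 satisfies
$$n\,\mathtt{kl}_+[\widehat L_\gamma\|\phi_{\gamma/n}(L_\gamma)]\ge(1-\varepsilon)^2\Big[\tfrac12\ln\Gamma+\ln\tfrac1\delta\Big],$$
while $\mathtt{KL}[Q^\gamma\|\pi]\le\Gamma$ and $\bar B-B=O(\ln\ln n)$. Taking $\Gamma=\sqrt n$ and $\delta$ fixed shows that Theorem 5 is false with any coefficient smaller than $\frac12$ in $B$, whatever constants replace $8$ and $25$. Together, the two theorems also identify the worst-case gap.

**Theorem 7.** *Let $w_n(\Gamma,\delta)$ be the infimum of the numbers $w$ such that $\mathbb P\{\sup_{0\le\gamma\le\Gamma}(L_\gamma-\widehat L_\gamma)>w\}\le\delta$ for every $\mu$, $\mathcal F$, $\pi$ and $[0,1]$-valued loss. Under (12),*
$$w_n(\Gamma,\delta)=(1+o(1))\left[\tanh\frac\Gamma{4n}+\sqrt{\frac{\ln(\sqrt\Gamma/\delta)}{2n}}\right].$$

*Proof.* For the upper bound use (11), where $\bar B\le(1+o(1))c+8\ln(1+\Gamma/n)$ for all $\gamma\le\Gamma$. If $\Gamma\le n$, the last term is bounded. If $\Gamma>n$, then $\sqrt{\bar B/2n}=o(1)$ while $\tanh(\Gamma/4n)\ge\tanh\frac14$.

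For $\Gamma\le\sqrt n\ln n$, the lower bound follows by adding the two inequalities of Theorem 6. For larger $\Gamma$ we have $\sqrt{c/2n}=o(\tanh(\Gamma/4n))$, so it suffices to show that $w_n\ge\tanh(\Gamma/4n)$. Let $\lambda=\Gamma/n$, and take the artificial problem with $M$ equally weighted classifiers of risk $p=1/(1+e^{-\lambda/2})$. As $M\to\infty$ with $n$ fixed, the law of large numbers gives
$$\widehat L_\Gamma\to\frac{\mathbb E[(S_f/n)e^{-\lambda S_f}]}{\mathbb E[e^{-\lambda S_f}]}=\phi_\lambda(p)$$
in probability. Since $L_\Gamma=p$ and $p-\phi_\lambda(p)=\tanh(\lambda/4)$, the statement follows. □

The improvement over Theorem 2 is also visible at finite sample sizes. Take $n=10^5$, $\delta=0.05$, $\gamma=n/2$ and $\widehat L_\gamma=0.1$. Theorem 2 with $m=1$ bounds the risk by about $0.265$, whereas Theorem 5 bounds it by $0.171$ and allows $\gamma$ to be chosen after seeing the data.

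Some limitations remain. Theorem 5 bounds the risk only from above, and it uses the same loss to define $Q^\gamma$ and to measure the risk. Its constants $8$ and $25$ are not optimised, so Theorem 4 can be preferable for small samples. When $\Gamma$ is much larger than $\sqrt n\ln n$, the price of tuning is a lower order term of the worst-case gap, and we have not determined its exact coefficient in that range.
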